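# Public goods games beyond weak selection: an exact law for linear fitness and a barrier for large groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of public goods games (PGGs) on general networks rests on weak selection. We prove two main results at finite selection strength. The first is an exact formula for fixation probabilities when fitness is linear in payoff, with arbitrary groups and arbitrary nonlinear benefits. With payoffs divided by weighted degree, it holds under pairwise comparison on every connected undirected network, and under birth-death updating when the weighted degree is constant. In these models, no network favors a contribution that helps others and never pays for itself. On large regular graphs with groups of size $G$, the standard PGG has critical synergy factor $G$ at every selection strength that keeps fitness positive. Every continuous, increasing, non-affine fitness map does allow costly cooperation to win on some weighted network. The second result includes exponential fitness and concerns averaged payoffs under pairwise comparison or death-birth updating. Given a smooth benefit function, a cost and any upper bound on the selection strength, cooperation is disfavored on every network whose groups are all large enough.

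## Introduction

Cooperators that interact locally can form clusters and share the goods they produce [1]. For pairwise games, this observation has become a quantitative theory, first on regular graphs [2] and then on all networks [3]. Wang and Su [4] extended it to the PGG in which every neighborhood is a group. They found finite cooperation thresholds on almost all the networks they examined. They attributed this to clustering and to self-reciprocity, the share of a contribution that returns to the contributor.

Their explanation raises two questions. Can a network sustain contributions that self-reciprocity does not repay? And can any network sustain cooperation in large groups, where each contributor's share is negligible [5]?

Existing methods address these questions mainly to first order in the selection strength. At that order, local competition cancels the benefit of helping neighbors in homogeneous populations [6, 7], and under birth-death updating on isothermal graphs [8]. Nonlinear group benefits have been treated under weak selection, either by linear systems that grow with the order of the interaction [9, 10] or by closure approximations [11]. Results at finite selection mostly concern special structures, such as cycles [12], lattices of dimension at least three at small selection strength [13], and graphs designed to promote cooperation [14]. In general, computing the outcome is intractable [15]. The closest bound we know that holds on all networks at finite selection is Chowdhury's [16]. It excludes cooperation in the donation game under birth-death updating when the benefit does not exceed the cost.

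Here we address both questions without assuming weak selection. For three update rules with linear fitness, we show that the cancellation is exact, for any groups and any benefit functions. We then show that no other fitness map has this property. Finally, we prove that large groups defeat cooperation on every network in the pairwise-comparison and death-birth models of Wang and Su with averaged payoffs.

## Results

### General PGGs on any population structure

Consider $N\ge2$ agents. The state is $x\in\{0,1\}^N$, where $x_i=1$ means that agent $i$ cooperates. The agents belong to an arbitrary finite family of groups, which may overlap. If group $g$ contains $n_g(x)$ cooperators, each member receives $B_g(n_g(x))$. The functions $B_g$ are arbitrary. Cooperation costs agent $i$ a total of $c_i$, so its accumulated payoff is

$$\Pi_i(x)=\sum_{g\ni i}B_g(n_g(x))-c_ix_i .$$

The **private gain** of $i$ is the effect of its own cooperation on its own payoff:

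$$s_i(x)=\Pi_i(x)\big|_{x_i=1}-\Pi_i(x)\big|_{x_i=0}.$$

It equals self-reciprocity minus cost and does not depend on $x_i$.

Strategies spread on a connected network with weights $w_{ij}=w_{ji}\ge0$ and weighted degrees $w_i=\sum_jw_{ij}$. Loops are allowed, and the network need not be related to the groups. Fitness is

$$F_i=1+\delta\,\Pi_i/\nu_i .$$

A selection strength $\delta>0$ is **admissible** if all fitnesses are positive in all states. We call the following three models **additive**.

| Update rule | Networks | $\nu_i$ | Rate $\lambda_{ij}$ at which $i$ copies $j$ |
|---|---|---|---|
| Pairwise comparison (PC) | all | $w_i$ | $\dfrac{w_{ij}}{w_i}\dfrac{F_j}{F_i+F_j}$ |
| Birth-death (BD) | $w_i$ constant | $w_i$ | $\dfrac{w_{ij}}{w_j}F_j$ |
| Link updating | all | $1$ | $w_{ij}\dfrac{F_j}{F_i+F_j}$ |

These continuous-time processes have the same fixation probabilities as their usual discrete-time versions. Let $\rho(x)$ be the probability of reaching full cooperation from $x$. Let $\rho_C$ and $\rho_D$ be the fixation probabilities of one uniformly placed cooperator and one uniformly placed defector. Both equal $1/N$ under neutral drift.

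The **standard PGG** [4] is played on a connected simple graph with adjacency matrix $(k_{ij})$ and degrees $k_i$. Agent $i$ and its neighbors form a group $\mathcal G_i$ of size $G_i=k_i+1$. Put $Q_{ij}=1/G_i$ for $j\in\mathcal G_i$, and $Q_{ij}=0$ otherwise. With synergy factor $r$ and cost $c$ per game, the averaged payoff is

$$f_i=rc\,(Q^2x)_i-cx_i. \tag{1}$$

On a regular graph, PC and BD with $F_i=1+\delta f_i$ are additive. On an irregular graph, PC is additive if the focal agent draws its role model from its whole group $\mathcal G_i$, itself included. To see this, take $w_{ij}=k_{ij}$ for $i\ne j$, $w_{ii}=1$, $B_g(m)=rcm/|g|$ and $c_i=G_ic$.

### An exact formula for the fixation probability

Define the potential

$$\Phi(x)=\sum_i\Big(\nu_i-\frac{\delta c_i}{2}\Big)x_i+\delta\sum_g\sum_{m=1}^{n_g(x)}\frac{B_g(m-1)+B_g(m)}2. \tag{2}$$

This is a trapezoidal variant of Rosenthal's potential for congestion games [17]. A **switch** is a change of one agent's strategy, in either direction.

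**Theorem 1.** *In every additive model with admissible $\delta$, we have $\Phi(\mathbf 1)>0$ and*

$$\rho(x)=\frac{\Phi(x)}{\Phi(\mathbf 1)}+\frac{\delta}{2\Phi(\mathbf 1)}\,\mathbb E_x\Big[\sum_{\text{switches}}s\Big]. \tag{3}$$

*The sum runs over all switches until fixation, and $s$ is the private gain of the switching agent at that moment.*

The first term is explicit. The second depends on the dynamics, but its sign is known whenever the private gains have one sign.

### Conditions for the success of cooperation

Call $S_i=\nu_iF_i=\nu_i+\delta\Pi_i$ the **strength** of agent $i$. Let $\bar S_D$ and $\bar S_C$ be the mean strengths at full defection and at full cooperation.

**Theorem 2.** *Consider an additive model with admissible $\delta$.*

*(a) If every $B_g$ is nondecreasing and $s_i(x)\le0$ for all $i,x$, then*

$$\rho_C\le 1/N\le\rho_D .$$

*(b) Let $0<\theta\le\min_{i,x}\delta|s_i(x)|/S_i(x)^2$. If all private gains are negative, then*

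$$\rho_C\le\frac{\theta\bar S_D}{e^{\theta\Phi(\mathbf 1)}-1},\qquad \rho_D\ge\frac{\theta\bar S_C}{1-e^{-\theta\Phi(\mathbf 1)}}. \tag{4}$$

*If all private gains are positive, then*

$$\rho_C\ge\frac{\theta\bar S_D}{1-e^{-\theta\Phi(\mathbf 1)}},\qquad \rho_D\le\frac{\theta\bar S_C}{e^{\theta\Phi(\mathbf 1)}-1}. \tag{5}$$

We will see that $\Phi(\mathbf 1)\ge N\min_{i,x}S_i(x)$. Suppose that the strengths and $\theta$ stay between fixed positive bounds as $N$ grows. Then a mutant with the strictly dominant strategy fixes with probability bounded away from zero. A mutant with the other strategy fixes with exponentially small probability.

In the additive version of the standard PGG, $s_i$ has the sign of $r-\hat G_i$, where $\hat G_i$ is the harmonic mean of the sizes of the groups containing $i$. Cooperation is therefore never favored when $r\le\min_i\hat G_i$.

The theorem also covers symmetric two-player games on loopless networks. Given payoffs $\pi_{CC},\pi_{CD},\pi_{DC},\pi_{DD}$, make each edge a group and set

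$$\big(B_{ij}(0),B_{ij}(1),B_{ij}(2)\big)=w_{ij}\,(\pi_{DD},\ \pi_{DC},\ \pi_{DC}+\pi_{CC}-\pi_{CD}),\qquad c_i=w_i(\pi_{DC}-\pi_{CD}).$$

Every prisoner's dilemma then satisfies the hypotheses of (a). For linear fitness, this extends the BD obstruction on isothermal graphs [8] to all admissible selection strengths.

### Regular graphs and lattices

**Corollary 3.** *Consider the standard PGG with $c=1$ and $r>1$ on a connected regular graph with group size $G$. Use PC or BD with $F_i=1+\delta f_i$ and admissible $\delta$. Put $\theta=\delta|r/G-1|/(1+\delta r)^2$.*

- *If $r<G$, then $\rho_D\ge\theta$ and $\rho_C/\rho_D\le e^{-\theta N}$.*
- *If $r=G$, then $\rho_C=\dfrac{2}{N(2+\delta(G-1))}$ and $\rho_D=(1+\delta(G-1))\rho_C$.*
- *If $r>G$, then $\rho_C\ge\theta$ and $\rho_C/\rho_D\ge \dfrac{e^{\theta N}}{1+\delta(r-1)}$.*

Clustering, dimension and bottlenecks play no role in these bounds. As $\delta\to0$, the last bound exceeds one to first order precisely when $N(r/G-1)>r-1$. For $N>G$, this is the known weak-selection condition $r>(N-1)G/(N-G)$ [4, 18]. On the complete graph, where $N=G$, it cannot hold.

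On infinite lattices, the same argument determines the fate of every site.

**Theorem 4.** *Consider a translation-invariant additive model on $\mathbb Z^d$, $d\ge1$, with a connected network and admissible $\delta$. Suppose that groups are finite and that each site has finitely many neighbors and groups. Start from independent strategies with cooperator density $p\in(0,1)$. If all private gains are negative, then almost surely every site switches finitely often and ends as a defector. If all are positive, then almost surely every site switches finitely often and ends as a cooperator.*

On the square lattice, the standard PGG with linear fitness thus ends in defection for every $r<5$ and in cooperation for every $r>5$, under both PC and BD.

### Role of the fitness map

Simulations of PC with exponential fitness, which is the Fermi rule, find that cooperators persist on the square lattice at values of $r$ below $5$ [19]. By Theorem 4, this cannot happen with linear fitness. The next result shows that affine maps are the only ones for which Theorem 2(a) holds on all structures.

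**Theorem 5.** *Let $\psi$ be positive, continuous, strictly increasing and not affine on an open interval. Then there is $a>0$ with the following property. For every even $N\ge4$, there are a weighted network with $w_i\equiv1$ and a PGG with nondecreasing benefits and negative private gains such that PC with $F_i=\psi(\Pi_i)$ gives*

$$\rho_C\ge a,\qquad \rho_D\le e^{-aN}.$$

### Large groups

Curved fitness can therefore sustain costly cooperation. So can death-birth (DB) updating, whose weak-selection threshold on large regular graphs lies below $G$ [18]. Our second main result shows that neither mechanism works in large groups, however the network is designed.

We return to connected simple graphs with neighborhood groups and averaged payoffs. Each member of a group with a fraction $y$ of cooperators receives $b(y)$. Thus

$$f_i=\big(Q\,b(Qx)\big)_i-cx_i,\qquad F_i=\psi(\delta f_i), \tag{6}$$

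where $b$ acts on each coordinate. The update rules are those of Ref. [4], without loops:

$$\text{PC: }\ \lambda_{ij}=\frac{k_{ij}}{k_i}\frac{2F_j}{F_i+F_j},\qquad\qquad \text{DB: }\ \lambda_{ij}=\frac{k_{ij}F_j}{\sum_lk_{il}F_l}. \tag{7}$$

The factor $2$ only sets the unit of time. The model of Wang and Su has $b(y)=rcy$ and $\psi=\exp$. Write $\operatorname{vol}(x)=\sum_ik_ix_i$.

**Theorem 6.** *Fix $b\in C^2[0,1]$, $c>0$ and $\delta_{\max}>0$. Fix $\psi\in C^2(\mathbb R)$ with $\psi>0$, $\psi'>0$ and $\psi(0)=\psi'(0)=1$. There are $k_0$ and $\varepsilon>0$, depending only on these data, such that the following holds. On every connected simple graph with minimum degree at least $k_0$, under either rule in Eq. (7), for all $0<\delta\le\delta_{\max}$ and all $x$,*

$$\rho(x)\le\frac{\exp(\varepsilon\delta\operatorname{vol}(x)/k_{\max})-1}{\exp(\varepsilon\delta\operatorname{vol}(\mathbf 1)/k_{\max})-1}. \tag{8}$$

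*In particular, $\rho_C<1/N<\rho_D$.*

There is no restriction on population size, degree heterogeneity, clustering or community structure. If the maximum degree is within a constant factor of the mean degree, then $\rho_C$ is exponentially small in $\delta N$.

The proof gives a very large $k_0$. For PC with linear fitness, an explicit bound is available.

**Proposition 7.** *Consider the standard PGG on any connected simple graph. Use the PC rule of Eq. (7) with $F_i=1+\delta f_i$ and admissible $\delta$. If $0<r\le G_{\min}/2$, then $\rho_C<1/N<\rho_D$.*

By Corollary 3, this bound cannot be improved by more than a factor of two.

## Discussion

Wang and Su proposed self-reciprocity as a source of cooperation in PGGs. In additive models with nondecreasing benefits, it is indispensable: cooperation can be favored only if some agent, in some state, profits from its own contribution. This holds for thresholds, synergy and saturation, and for any overlap between groups. The help given to others can even work against cooperation. When private gains are negative, Eq. (4) gives $\rho_C/\rho_D<\bar S_D/\bar S_C$, a bound that decreases as full cooperation becomes more valuable.

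Linear and exponential fitness agree to first order, so weak-selection theory cannot distinguish them. Theorems 2 and 5 show that at finite selection they differ in whether costly cooperation can win at all. Theorem 6 limits what curvature and DB updating can achieve. It also shows that the low thresholds of stars and joined stars [4] depend on the small groups at their leaves.

Several questions remain. When private gains take both signs, Eq. (3) is still exact, but its sign depends on which switches occur. Theorem 6 does not cover accumulated payoffs or BD. We also do not know whether $k_0$ can be chosen independently of $\delta_{\max}$, or proportional to $r$.

## Methods

### Drift and stopping

Put $\mu_i(x)=\sum_j\lambda_{ij}(x)(x_j-x_i)$. Agent $i$ switches at rate $|\mu_i|$, and $\mu_i=(1-2x_i)|\mu_i|$. Let $\Delta_iV(x)$ be the change in a function $V$ when $i$ switches. The generator is

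$$\mathcal LV=\sum_i|\mu_i|\,\Delta_iV .$$

On a finite connected network, the process reaches $\mathbf 0$ or $\mathbf 1$ in finite expected time. By Dynkin's formula,

$$\mathcal LV\le0\quad\Longrightarrow\quad \rho(x)V(\mathbf 1)+(1-\rho(x))V(\mathbf 0)\le V(x). \tag{9}$$

Drift arguments of this kind are standard for constant fitness [20].

### Proof of Theorem 1

Under PC and link updating, $S_i\lambda_{ij}=w_{ij}F_iF_j/(F_i+F_j)$. Under BD, $S_i\lambda_{ij}=w_{ij}F_iF_j$. Both expressions are symmetric in $i$ and $j$, so

$$\sum_iS_i\mu_i=\sum_{i,j}S_i\lambda_{ij}(x_j-x_i)=0. \tag{10}$$

In other words, each contest is a fair bet in which the contestants stake their strengths, as in the gladiator game [21].

Let $S_i^0$ and $S_i^1$ be the values of $S_i$ at $x_i=0$ and $x_i=1$, with the other coordinates fixed. Then $S_i^1-S_i^0=\delta s_i$. Let $m_g$ count the cooperators in $g$ other than $i$. Raising $x_i$ from $0$ to $1$ increases $\Phi$ by

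$$\phi_i=\nu_i-\frac{\delta c_i}2+\delta\sum_{g\ni i}\frac{B_g(m_g)+B_g(m_g+1)}2=\frac{S_i^0+S_i^1}2 .$$

Since $\Phi(\mathbf 0)=0$, this gives $\Phi(\mathbf 1)\ge N\min_{i,x}S_i(x)>0$.

A switch to cooperation changes $\Phi$ by $\phi_i=S_i^0+\delta s_i/2$. A switch to defection changes it by $-\phi_i=-S_i^1+\delta s_i/2$. In both cases,

$$\Delta_i\Phi=(1-2x_i)S_i(x)+\frac\delta2s_i(x). \tag{11}$$

Equations (10) and (11) give $\mathcal L\Phi=\frac\delta2\sum_i|\mu_i|s_i$. Dynkin's formula at the fixation time $\tau$ yields

$$\rho(x)\Phi(\mathbf 1)-\Phi(x)=\frac\delta2\,\mathbb E_x\int_0^\tau\sum_i|\mu_i|s_i\,dt .$$

Because $|\mu_i|$ is the switching rate, the expected integral equals the expected sum in Eq. (3). ∎

### Proof of Theorem 2

**(a)** Equation (3) gives $\rho(x)\le\Phi(x)/\Phi(\mathbf 1)$. Apply this to the states with one cooperator and to those with one defector:

$$\rho_C\le\frac{\sum_i\phi_i(\mathbf 0)}{N\Phi(\mathbf 1)},\qquad \rho_D\ge\frac{\sum_i\phi_i(\mathbf 1)}{N\Phi(\mathbf 1)}. \tag{12}$$

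Each $\phi_i$ is nondecreasing in $x$. Adding cooperators one at a time therefore gives $\sum_i\phi_i(\mathbf 0)\le\Phi(\mathbf 1)\le\sum_i\phi_i(\mathbf 1)$, which proves (a).

**(b)** Let $S^+$ and $S^-$ be the larger and smaller of $S_i^0,S_i^1$, and put $h=S^+-S^-$. By assumption, $\theta(S^+)^2\le h$. Hence

$$\log(1+\theta S^+)\ge\theta S^+-\tfrac12\theta^2(S^+)^2\ge\theta(S^+-h/2)=\theta\phi_i,$$

$$1-e^{-\theta\phi_i}\ge\theta\phi_i-\tfrac12\theta^2\phi_i^2\ge\theta(\phi_i-h/2)=\theta S^- .$$

That is,

$$e^{\theta\phi_i}-1\le\theta S^+,\qquad 1-e^{-\theta\phi_i}\ge\theta S^-. \tag{13}$$

Suppose that private gains are negative. Then $S^+=S_i^0$, and Eq. (13) gives $e^{\theta\Delta_i\Phi}-1\le\theta(1-2x_i)S_i$ for switches in both directions. By Eq. (10), $\mathcal Le^{\theta\Phi}\le0$, so

$$\rho(x)\le\frac{e^{\theta\Phi(x)}-1}{e^{\theta\Phi(\mathbf 1)}-1}.$$

Suppose instead that private gains are positive. Then $S^+=S_i^1$ and $e^{-\theta\Delta_i\Phi}-1\le-\theta(1-2x_i)S_i$. Thus $\mathcal Le^{-\theta\Phi}\le0$, and

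$$\rho(x)\ge\frac{1-e^{-\theta\Phi(x)}}{1-e^{-\theta\Phi(\mathbf 1)}}.$$

A single cooperator at $i$ has $\Phi=\phi_i(\mathbf 0)$, and a single defector at $i$ has $\Phi=\Phi(\mathbf 1)-\phi_i(\mathbf 1)$. Substitute these values, apply Eq. (13) again, and average over $i$. This gives Eqs. (4) and (5). ∎

## Supplementary Note 1: Applications to specific models

### 1.1 Regular graphs: proof of Corollary 3

Take $w_{ij}=k_{ij}/(G-1)$, $B_g(m)=rm/G^2$ and $c_i=1$. Then $\nu_i=1$, $\Pi_i=f_i$ and $S_i=F_i\le1+\delta r$. Moreover,

$$s_i=\frac rG-1,\quad \bar S_D=1,\quad \bar S_C=1+\delta(r-1),\quad \Phi(\mathbf 1)=N\Big(1+\frac{\delta(r-1)}2\Big)\ge N .$$

For $r\ne G$, apply Eqs. (4) and (5). For $r=G$, the sum in Eq. (3) vanishes. Both parts of Eq. (12) are then equalities, with $\phi_i(\mathbf 0)=\bar S_D$ and $\phi_i(\mathbf 1)=\bar S_C$. ∎

### 1.2 Lattices: proof of Theorem 4

The rates are bounded and have finite range. The usual graphical construction therefore builds the process $x_t$ from the initial strategies and independent Poisson clocks, in a way that commutes with translations.

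Let $\varphi(x)$ be the share of the origin in Eq. (2): its own term, plus a fraction $1/|g|$ of the term of each group $g$ containing it. This is a bounded local function. Although $\Phi$ is now a formal sum, $\Delta_0\Phi$ is well defined and satisfies Eq. (11). Under any translation-invariant law, shifting site $j$ to the origin gives

$$\mathbb E\sum_j|\mu_j|\Delta_j\varphi=\mathbb E\big[|\mu_0|\Delta_0\Phi\big]=\mathbb E[S_0\mu_0]+\frac\delta2\mathbb E\big[|\mu_0|s_0\big].$$

In $\mathbb E[S_0\mu_0]=\sum_j\mathbb E[S_0\lambda_{0j}(x_j-x_0)]$, the terms $j$ and $-j$ cancel, by translation invariance and the symmetry of $S_i\lambda_{ij}$. Hence

$$\mathbb E\varphi(x_t)-\mathbb E_p\varphi=\frac\delta2\,\mathbb E\int_0^t|\mu_0|s_0\,dt', \tag{S1}$$

where $\mathbb E_p$ refers to the initial product law.

The function $s_0$ takes finitely many values, all of one strict sign, and the left side of Eq. (S1) is bounded. Thus $\mathbb E\int_0^\infty|\mu_0|\,dt<\infty$. Every site switches finitely often, so a limit $x_\infty$ exists.

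If two neighbors disagreed in $x_\infty$, their switching rates would eventually stay bounded away from zero. This contradicts the finiteness of the integral, so $x_\infty\in\{\mathbf 0,\mathbf 1\}$. The event $x_\infty=\mathbf 1$ is a translation-invariant event of an i.i.d. family. Its probability is therefore $0$ or $1$.

Differentiating the product law and shifting as above gives $\frac{d}{dp}\mathbb E_p\varphi=\mathbb E_p\phi_0>0$. Hence $\varphi(\mathbf 0)<\mathbb E_p\varphi<\varphi(\mathbf 1)$. With negative private gains, Eq. (S1) gives $\mathbb E\varphi(x_\infty)\le\mathbb E_p\varphi$, which forces $x_\infty=\mathbf 0$. With positive gains, the reverse inequality forces $x_\infty=\mathbf 1$. ∎

### 1.3 Non-affine fitness: proof of Theorem 5

A continuous midpoint-affine function is affine. So there are $p,q$ and $t>0$, with $p,q,p+t,q+t$ in the interval, such that

$$\psi(p+t)-\psi(p)>\psi(q+t)-\psi(q). \tag{S2}$$

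Divide the population into $n=N/2$ pairs, each consisting of a hub $H$ and a leaf $L$. Join the members of each pair with weight $1/2$, and every two hubs with a small weight $\epsilon$. Add loops so that $w_i\equiv1$.

Each pair is a group with $B(m)=tm$. Singleton groups pay the constant $p$ to each hub and $q$ to each leaf. All costs equal $t+\eta$, with $\eta>0$ small. Then

$$\Pi_H=p+tx_L-\eta x_H,\qquad \Pi_L=q+tx_H-\eta x_L,$$

and every private gain is $-\eta$.

Consider the chain of successive switches as $\epsilon\to0$. If no pair is mixed, its transition probabilities do not depend on $\epsilon$. Otherwise, the next switch occurs along the edge of a mixed pair with probability tending to one. The limiting chain is absorbed almost surely from every state, so fixation probabilities converge to those of that chain.

In the limit, the number of cooperating pairs performs a random walk. Writing $(x_H,x_L)$ as the argument of fitness, the ratio of its upward and downward step probabilities is

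$$\ell=\frac{F_H(11)\,F_H(10)/[F_H(10)+F_L(10)]}{F_H(00)\,F_H(01)/[F_H(01)+F_L(01)]}\ \xrightarrow{\ \eta\to0\ }\ \frac{\psi(p+t)+\psi(q)}{\psi(p)+\psi(q+t)}.$$

By Eq. (S2), we can fix $\eta$, independently of $n$, so that $\ell>1$. A mutant takes over its own pair with probability at least some $p_0>0$, also independent of $n$. The gambler's ruin formula gives, in the limit,

$$\rho_C>p_0(1-1/\ell),\qquad \rho_D<\ell^{1-n}\le\ell^{-N/4}.$$

These strict inequalities persist for sufficiently small $\epsilon=\epsilon(n)>0$. ∎

### 1.4 PC without loops: proof of Proposition 7

Rescale $\delta$ so that $c=1$. Equation (10) holds with $S_i=k_iF_i$. Put

$$q_i=(Q^2)_{ii}\le1/G_{\min},\qquad y_i=\sum_{j\ne i}(Q^2)_{ij}x_j\in[0,1-q_i].$$

Since $G_i(Q^2)_{ij}$ is symmetric, the function

$$\tilde\Phi(x)=\sum_ik_i\big(1+\delta(rq_i-1)\big)x_i+\delta r\sum_{i<j}G_i(Q^2)_{ij}x_ix_j$$

has increments $\tilde\phi_i=S_i^1+\delta ry_i\ge S_i^1>0$. Also,

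$$S_i^0-\tilde\phi_i\ge\delta k_i\Big[1-r\Big(q_i+\frac{1-q_i}{k_i}\Big)\Big]\ge\delta k_i\Big(1-\frac{2r}{G_{\min}}\Big)\ge0 .$$

Thus $\Delta_i\tilde\Phi\le(1-2x_i)S_i$, so $\mathcal L\tilde\Phi\le0$ and Eq. (12) holds for $\tilde\Phi$. Its quadratic coefficients are nonnegative and not all zero. Therefore $\sum_i\tilde\phi_i(\mathbf 0)<\tilde\Phi(\mathbf 1)<\sum_i\tilde\phi_i(\mathbf 1)$, and the claim follows. ∎

## Supplementary Note 2: Large groups

This note proves Theorem 6. Let $k$ be the minimum degree, and let $P=(p_{ij})$ with $p_{ij}=k_{ij}/k_i$. Constants $C$ may change from line to line. They depend only on $b,c,\psi,\delta_{\max}$, never on the graph.

### 2.1 A sufficient condition

It is enough to find, for all large $k$, a function $V$ with three properties:

1. $V\le\operatorname{vol}$, with equality at $\mathbf 0$ and $\mathbf 1$.
2. $|\Delta_jV|\le Ck_j$ for every $j$.
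3. $\mathcal LV\le-C^{-1}\delta\sum_jk_j|\mu_j|$.

Indeed, put $\vartheta=\varepsilon\delta/k_{\max}$ with $\varepsilon=\min\{(C\delta_{\max})^{-1},C^{-3}\}$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$e^{-\vartheta V}\mathcal Le^{\vartheta V}\le\vartheta\delta\,(-C^{-1}+\varepsilon C^2)\sum_jk_j|\mu_j|\le0 .$$

Equation (9) and property 1 give Eq. (8). Strict convexity then gives $\rho(x)<\operatorname{vol}(x)/\operatorname{vol}(\mathbf 1)$ in every mixed state. Averaging over single mutants yields $\rho_C<1/N<\rho_D$.

We construct $V$ first for small $\delta$, and then for the rest of the range.

### 2.2 Small selection strengths

This step uses a quadratic identity of neutral drift, of the kind underlying Refs. [3, 22]. Define

$$\mathcal E(y,z)=\sum_{\text{edges }ij}(y_i-y_j)(z_i-z_j),\qquad \mathcal E(y)=\mathcal E(y,y).$$

This is the Dirichlet form of $P$ with weights $k_i$, and also of $Q$ with weights $G_i$. Both reversible kernels are therefore self-adjoint contractions for $\mathcal E$.

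Put $R=\mathcal E(x)$, the number of edges whose ends disagree, and $R'=\mathcal E(Px)\le R$. Note that $\sum_jk_j|\mu_j|\le CR$.

Under PC, $\lambda_{ij}=p_{ij}[1+\frac\delta2(f_j-f_i)+O(\delta^2)]$. Under DB, $\lambda_{ij}=p_{ij}[1+\delta(f_j-(Pf)_i)+O(\delta^2)]$. Summing over edges gives

$$\mathcal L\operatorname{vol}=\begin{cases}\delta\,\mathcal E(x,f)+O(\delta^2R)&\text{under PC},\\ \delta\,\mathcal E(x+Px,f)+O(\delta^2R)&\text{under DB}.\end{cases}$$

Since $(Qx-Px)_i=(x-Px)_i/G_i$, we have $\mathcal E(Qx-Px)\le4R/k^2$. Hence

$$\mathcal E\big(Qb(Qx)\big)\le\|b'\|_\infty^2\,\mathcal E(Qx)\le C(R'+R/k^2).$$

By Cauchy–Schwarz, both rules satisfy

$$\mathcal L\operatorname{vol}\le\delta\big[-cR+C\sqrt{RR'}+C(\delta+1/k)R\big]\le\delta\big[-\tfrac c2R+C_1R'+C(\delta+1/k)R\big].$$

Now let $W(x)=\frac12\sum_ik_i(Px)_i^2$. Then $W\le\operatorname{vol}/2$, with equality at $\mathbf 0$ and $\mathbf 1$. Its increments satisfy $|\Delta_jW|\le k_j$ and

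$$\Delta_jW=(1-2x_j)k_j(P^2x)_j+\tfrac12k_j(P^2)_{jj}.$$

Using $(P^2)_{jj}\le1/k$ and $\mu_j=(Px-x)_j(1+O(\delta))$, we obtain

$$\mathcal LW\le-R'+C(\delta+1/k)R .$$

There is therefore a constant $\delta_0>0$ such that, for $\delta\le\delta_0$ and large $k$,

$$V=\frac{\operatorname{vol}+C_1\delta W}{1+C_1\delta/2}$$

has properties 1–3.

From now on, $\delta_0\le\delta\le\delta_{\max}$. We find a Lyapunov function for a deterministic version of the process and evaluate it along the deterministic flow. The use of fluid paths to build stochastic Lyapunov functions is familiar from Ref. [23]. The difficulty here is to make the estimates uniform over all graphs.

### 2.3 The deterministic dynamics

For $u\in[0,1]^N$, put $v=Qb(Qu)$, $F_i^C=\psi(\delta(v_i-c))$ and $F_i^D=\psi(\delta v_i)$. Define

$$\text{PC:}\quad\alpha_{ij}=\frac{2F_j^C}{F_j^C+F_i^D},\qquad\beta_{ij}=\frac{2F_j^D}{F_j^D+F_i^C};$$

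$$\text{DB:}\quad\alpha_{ij}=\frac{F_j^C}{Z_i},\qquad\beta_{ij}=\frac{F_j^D}{Z_i},\qquad Z_i=\sum_lp_{il}\big(u_lF_l^C+(1-u_l)F_l^D\big).$$

Because $\delta c\ge\delta_0c$ and $\psi'>0$, there is a constant $\gamma\in(0,1)$ with

$$\gamma\le\alpha_{ij},\qquad\alpha_{ij}+\gamma\le\beta_{ij}\le1/\gamma. \tag{S3}$$

Set

$$\lambda_i^+=\sum_jp_{ij}\alpha_{ij}u_j,\qquad\lambda_i^-=\sum_jp_{ij}\beta_{ij}(1-u_j),\qquad\mu_i(u)=(1-u_i)\lambda_i^+-u_i\lambda_i^- .$$

At the corners of the cube, this agrees with the earlier $\mu_i$. The sum $\Lambda_i=\lambda_i^++\lambda_i^-$ lies in $[\gamma,1/\gamma]$. The flow $\dot u=\mu(u)$ preserves the cube, fixes $\mathbf 0$ and $\mathbf 1$, and is $C^2$ in its initial point.

We next bound derivatives. Let $M=P+Q+Q^2+PQ^2$. Its row sums equal $4$, and

$$M_{ij}\le4/k,\qquad\sum_ik_iM_{ij}\le7k_j. \tag{S4}$$

The last bound uses $\sum_ik_ip_{ij}=k_j$ and $\sum_iG_iQ_{ij}=G_j\le2k_j$.

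Let $\partial$ denote differentiation in a fixed direction $y$, let $|y|$ be the vector of absolute values, and put $m=\max_i(M|y|)_i$. The chain rule gives

$$|\partial v_i|\le C(Q^2|y|)_i,\qquad|\partial Z_i|\le C(M|y|)_i,$$

$$|\partial\alpha_{ij}|+|\partial\beta_{ij}|\le C\big[(M|y|)_i+(Q^2|y|)_j\big]. \tag{S5}$$

The second derivatives $\partial^2$ of these quantities obey the same bounds multiplied by $Cm$. For $v$, this follows from $(Q|y|)_l^2\le m(Q|y|)_l$. For the others, every product of two first derivatives contains a factor $\partial v_l$ or $\partial Z_i$, and these are at most $Cm$ in absolute value. Averaging with the weights $p_{ij}$ gives

$$|\partial\lambda_i^\pm|\le C(M|y|)_i,\qquad|\partial^2\lambda_i^\pm|\le Cm\,(M|y|)_i. \tag{S6}$$

### 2.4 A Lyapunov function for the flow

Put $d_{ij}=u_i(1-u_j)+u_j(1-u_i)$. It satisfies

$$d_{ij}\ge|u_i-u_j|,\qquad d_{ij}\ge\min(u_i,1-u_i).$$

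For $\kappa\ge1$, define

$$H(u)=\frac1\kappa\sum_ik_i(e^{\kappa u_i}-1),\qquad J(u)=\sum_{\text{edges }ij}e^{\kappa\max(u_i,u_j)}d_{ij}.$$

**Lemma S1.** *There is a constant $\kappa$, independent of the graph, such that $\nabla H\cdot\mu\le-\gamma J/8$ on the cube.*

**Proof.** Let $\sigma_{ij}=(\alpha_{ij}+\beta_{ij})/2$. Then

$$\mu_i=\sum_jp_{ij}\Big[\sigma_{ij}(u_j-u_i)-\frac{\beta_{ij}-\alpha_{ij}}2d_{ij}\Big].$$

Label an edge so that $a=u_j-u_i\ge0$. By Eq. (S3), its contribution to $\nabla H\cdot\mu$ is at most

$$e^{\kappa u_j}a\,(e^{-\kappa a}\sigma_{ij}-\sigma_{ji})-\frac\gamma2e^{\kappa u_j}d_{ij}. \tag{S7}$$

Call the edge *bad* if $e^{-\kappa a}\sigma_{ij}-\sigma_{ji}>\gamma/4$. Every other edge contributes at most $-\frac\gamma4e^{\kappa u_j}d_{ij}$.

On a bad edge, Eq. (S3) forces $a\le L/\kappa$, where $L=2\log(1/\gamma)$. The first term of Eq. (S7) is then at most $Le^{\kappa u_l}/(\gamma\kappa)$, for either endpoint $l$.

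*Every bad edge has a rough endpoint.* Put $\omega_l=\sum_nM_{ln}|u_n-u_l|$. At the constant profile $u_i\mathbf 1$, we have $\sigma_{ij}=\sigma_{ji}$. Integrating Eq. (S5) along the segment from that profile to $u$ shows that a bad edge satisfies

$$\gamma/4<\sigma_{ij}-\sigma_{ji}\le C(\omega_i+\omega_j+L/\kappa).$$

So there is a constant $\eta>0$, independent of $\kappa$, such that $\max(\omega_i,\omega_j)\ge64\eta$ once $\kappa$ is large.

Let $X_0,\dots,X_3$ be the random walk with kernel $(I+P)/2$. Entrywise, $M\le4(I+P)^3$. Hence $\omega_l\le32\,\mathbb E_l|u_{X_3}-u_{X_0}|$. It follows that every bad edge has an endpoint $l$ with

$$\mathbb P_l\big(|u_{X_3}-u_{X_0}|\ge\eta\big)\ge\eta .$$

Call such a vertex *rough*.

*Rough vertices are controlled by $J$.* Define

$$Y=\sum_{t=1}^3e^{\kappa u_{X_{t-1}}}|u_{X_t}-u_{X_{t-1}}| .$$

The measure $(k_l)$ is stationary for the walk, so $\sum_lk_l\mathbb E_lY\le3J$.

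Put $K=24L/(\eta\gamma^2)$. On any path with $Y\le Ke^{\kappa u_{X_0}}/\kappa$, the numbers $\zeta_t=\kappa|u_{X_t}-u_{X_0}|$ satisfy

$$\zeta_0=0,\qquad\zeta_t\le\zeta_{t-1}+Ke^{\zeta_{t-1}}.$$

Thus $\zeta_3$ is bounded in terms of $K$ alone. Choose $\kappa$ so that $\kappa\eta$ exceeds this bound. Then $|u_{X_3}-u_{X_0}|\ge\eta$ implies $Y>Ke^{\kappa u_{X_0}}/\kappa$. Consequently,

$$\sum_{l\text{ rough}}\frac{k_le^{\kappa u_l}}\kappa\le\frac{3J}{\eta K}.$$

Assign each bad edge to a rough endpoint. The first terms of Eq. (S7), summed over bad edges, total at most $3LJ/(\gamma\eta K)=\gamma J/8$. All remaining terms total at most $-\gamma J/4$. ∎

### 2.5 From the flow to the stochastic process

Fix $\kappa$ as in Lemma S1. Let $u(t)$ be the flow started at $x$. For a time $T\ge1$ to be chosen, define

$$U(x)=H(u(T)).$$

Constants $C_T$ may also depend on $T$. The semigroup property and Lemma S1 give

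$$\nabla U(x)\cdot\mu(x)\le-\frac\gamma8J(u(T)). \tag{S8}$$

It remains to show that the second-order effect of a switch is smaller than this drift.

*Sensitivity to one agent.* For any initial point in the cube, let $y(t)$ and $z(t)$ be the first and second derivatives of $u(t)$ with respect to its $j$th initial coordinate. Thus $y(0)=e_j$ and $z(0)=0$. With $m=\max_i(M|y|)_i$, Eq. (S6) gives

$$|\dot y_i+\Lambda_iy_i|\le C(M|y|)_i,$$

$$|\dot z_i+\Lambda_iz_i|\le C(M|z|)_i+Cm\big(|y_i|+(M|y|)_i\big).$$

The first inequality implies $|y(t)|\le e^{CtM}e_j$ entrywise. By Eq. (S4), all entries of $M^n$ are at most $4^n/k$ for $n\ge1$. Hence, on $[0,T]$,

$$m\le\frac{C_T}k,\qquad|y_i|\le\frac{C_T}k\ \ (i\ne j),\qquad\sum_ik_i|y_i|\le C_Tk_j .$$

The second inequality, Eq. (S4) and Gronwall's lemma then give $\sum_ik_i|z_i|\le C_Tk_j/k$.

Put

$$E_j=\exp\Big(-\int_0^T\Lambda_j(u(t))\,dt\Big)\in[e^{-T/\gamma},e^{-\gamma T}].$$

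The equation for $y_j$ gives $|y_j(T)-E_j|\le C_T/k$. By Eq. (S6), $E_j$ changes by at most $C_T/k$ as the $j$th initial coordinate ranges over $[0,1]$.

Now let $x$ be a corner, and evaluate $E_j$ at $x$. We have

$$\frac{\partial U}{\partial x_j}=\sum_ik_ie^{\kappa u_i}y_i,\qquad\frac{\partial^2U}{\partial x_j^2}=\sum_ik_ie^{\kappa u_i}(\kappa y_i^2+z_i),$$

with all quantities taken at time $T$. Along the whole edge of the cube that leaves $x$ in direction $j$, the estimates above give

$$\Big|\frac{\partial U}{\partial x_j}\Big|\le C_Tk_j,\qquad\frac{\partial^2U}{\partial x_j^2}\le Ck_j\Big(E_j^2+\frac{C_T}k\Big)\le Ck_jE_j\Big(e^{-\gamma T}+\frac{C_T}k\Big). \tag{S9}$$

Taylor's theorem and Eq. (S8) yield

$$\mathcal LU(x)\le-\frac\gamma8J(u(T))+C\Big(e^{-\gamma T}+\frac{C_T}k\Big)\sum_jk_j|\mu_j(x)|E_j. \tag{S10}$$

*Disagreement persists in the flow.* We claim that

$$\min\big(u_j(T),1-u_j(T)\big)\ge\gamma^2e^{-1/\gamma}|\mu_j(x)|E_j. \tag{S11}$$

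Suppose that $x_j=0$. Then $1-u_j(T)\ge E_j\ge\gamma|\mu_j(x)|E_j$. For $t\le1$, every $l$ satisfies $u_l(t)\ge e^{-1/\gamma}x_l$. Therefore

$$\lambda_j^+(u(t))\ge\gamma e^{-1/\gamma}(Px)_j\ge\gamma^2e^{-1/\gamma}|\mu_j(x)| .$$

Solving $\dot u_j=\lambda_j^+-\Lambda_ju_j$ gives $u_j(T)\ge E_j\int_0^1\lambda_j^+\,dt$, which proves the claim in this case. If $x_j=1$, exchange $u$ with $1-u$ and $\lambda^+$ with $\lambda^-$.

Since $\sum_jk_j\min(u_j,1-u_j)\le2J(u)$, Eq. (S11) gives

$$\sum_jk_j|\mu_j(x)|E_j\le C\,J(u(T)), \tag{S12}$$

with $C$ independent of $T$.

*Conclusion.* Insert Eq. (S12) into Eq. (S10). Choose first $T$ and then $k_0$ large enough that, for $k\ge k_0$,

$$\mathcal LU(x)\le-\frac\gamma{16}J(u(T))\le-\frac{e^{-T/\gamma}}{C}\sum_jk_j|\mu_j(x)| .$$

Define $V=\kappa U/(e^\kappa-1)$. The last display gives property 3, because $\delta\le\delta_{\max}$. Equation (S9) gives property 2. Finally, $H$ does not increase along the flow, so at every corner

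$$U(x)\le H(x)=\frac{e^\kappa-1}{\kappa}\operatorname{vol}(x),$$

with equality at $\mathbf 0$ and $\mathbf 1$. This is property 1. Together with Section 2.2, this proves Theorem 6. ∎
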